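# Hybrid steepest descent at the critical demicontractive constant for convexly demiclosed multivalued mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add a clipped offset to the hybrid steepest-descent algorithm in a Hilbert space. The new algorithm converges strongly to the minimizer of a smooth strongly convex function over the common fixed points of finitely many multivalued mappings with demicontractive constant $\eta\le 1$. The critical value $\eta=1$ is included, and the mappings need not be continuous or pseudocontractive. We assume linear growth and a convex form of demiclosedness, both of which follow from ordinary demiclosedness when $\eta<1$. For mappings on the whole space with bounded residuals, the algorithm finds a $(\delta,\varepsilon)$-fixed point in the sense of Goldstein with $O(\delta^{-2}\varepsilon^{-2})$ evaluations. In infinite dimensions this order is optimal among deterministic methods.

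## 1. Introduction and preliminaries

Let $D$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. Let $S_1,\dots,S_N$ assign nonempty subsets of $D$ to the points of $D$, and write $Fix(S_i)=\{u\in D:u\in S_iu\}$. For a strongly convex $\Phi:\mathcal H\to\mathbb R$ with Lipschitz gradient, consider the problem

$$\text{find } u\in\Pi:=\bigcap_{i=1}^N Fix(S_i)\ \text{ with }\ \Phi(u)=\Phi^*:=\inf\Phi(\Pi).\tag{1.1}$$

Yamada's hybrid steepest-descent algorithm (HSDA) solves (1.1) for single-valued nonexpansive mappings [13], and Maingé [10] extended it to demicontractive ones. The paper [S] treats multivalued mappings by the iteration

$$z_k=x_k-\alpha_k\nabla\Phi(x_k),\qquad x_{k+1}=(1-\beta_k)z_k+\beta_k\sum_{i=1}^N h_iw_k^{(i)},\qquad w_k^{(i)}\in S_iz_k.\tag{1.2}$$

Its Theorem 3.1 gives strong convergence for demiclosed mappings that satisfy the endpoint condition and are demicontractive with a constant $\eta<1$.

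That proof rests on a decrease proportional to $(1-\eta-\beta_k)\|z_k-w_k^{(i)}\|^2$, which is lost in the *hemicontractive* case $\eta=1$. Mann's iteration can then fail even for Lipschitz mappings [4]. The remedies known to us need additional structure:

- Ishikawa-type and line-search methods use Lipschitz or other continuity assumptions [2, 7, 8].
- Bruck's regularized iteration [1] allows discontinuous multivalued mappings, but it needs $Id-S$ to be monotone.
- Konnov's combined relaxation methods [9] come closest to our setting. They handle upper semicontinuous nonmonotone operators in finite dimensions by means of an inner loop.

This raises a question. *Can a single-loop variant of (1.2), with one arbitrary selection per mapping and step, converge strongly at $\eta=1$ without continuity or monotonicity?*

Theorem 3.1 gives such an algorithm for convexly demiclosed mappings of linear growth, and it contains [S, Theorem 3.1] as a special case. Theorems 3.2 and 3.3 give matching upper and lower bounds on the number of evaluations when the residuals are bounded. To our knowledge these three results are new.

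Several ideas are borrowed. Convexifying residuals over a small ball is due to Goldstein [6]. Evaluating once per step at an extrapolated point goes back to Popov [12]. Cutkosky, Mehta and Orabona [5] used a clipped online-gradient offset to minimize nonsmooth functions. Their analysis telescopes the values of the function, whereas our residuals have no potential. The lower bound combines a resisting oracle [11] with a chain construction in the spirit of [3].

Section 2 presents the algorithm and the basic estimates. Section 3 proves the theorems. Section 4 gives examples that mark the limits of the hypotheses.

## 2. Preliminaries

Recall that a mapping $S$ with closed bounded values is $\eta$-demicontractive if
$$H(Sy,Su)^2\le\|y-u\|^2+\eta\,d(y,Sy)^2\qquad(y\in D,\ u\in Fix(S)),$$
where $H$ is the Hausdorff metric. Under the endpoint condition $Su=\{u\}$, every $w\in Sy$ then satisfies $\|w-u\|^2\le\|y-u\|^2+\eta\|y-w\|^2$. Equivalently,

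$$\langle y-w,\,y-u\rangle\ge\frac{1-\eta}{2}\|y-w\|^2\qquad(y\in D,\ w\in Sy).\tag{2.1}$$

Only (2.1) will be used. For $\eta=1$ it does not force $Su=\{u\}$.

The mapping $Id-S$ is *demiclosed at $0$* if $x_n\rightharpoonup x$ in $D$ and $d(x_n,Sx_n)\to0$ imply $x\in Fix(S)$. We need the following variant.

**Definition 2.1.** For $x\in D$ and $\delta\ge0$, put
$$\rho_S(x,\delta):=d\big(0,\ \operatorname{conv}\{y-w:\ y\in D,\ \|y-x\|\le\delta,\ w\in Sy\}\big).$$
We call $x$ a *$(\delta,\varepsilon)$-fixed point* of $S$ if $\rho_S(x,\delta)\le\varepsilon$. We call $S$ *convexly demiclosed* if $x_n\rightharpoonup x$ in $D$, $\delta_n\to0$ and $\rho_S(x_n,\delta_n)\to0$ imply $x\in Fix(S)$.

Let $P_D$ be the metric projection onto $D$, and let $B_\delta$ be the closed ball of radius $\delta$ about $0$. Fix weights $h_i>0$ with sum $1$. Starting from $x_0\in\mathcal H$ and $d_0^{(i)}=0$, our algorithm is

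$$\left\{\begin{aligned}
z_k&=x_k-\alpha_k\nabla\Phi(x_k),\\
y_k^{(i)}&=z_k+d_k^{(i)},\qquad w_k^{(i)}\in S_iP_Dy_k^{(i)},\qquad r_k^{(i)}=w_k^{(i)}-y_k^{(i)},\\
x_{k+1}&=z_k+\beta_k\textstyle\sum_{i}h_ir_k^{(i)},\\
d_{k+1}^{(i)}&=P_{B_{\delta_k}}\big(d_k^{(i)}+\beta_kr_k^{(i)}\big).
\end{aligned}\right.\tag{2.2}$$

The selections $w_k^{(i)}$ are arbitrary. If $\delta_k\equiv0$, then (2.2) coincides with (1.2) whenever the latter is defined, that is, whenever $z_k\in D$.

We work under the following conditions.

**(C1)** $\Pi\ne\emptyset$, and for some $\eta\in[0,1]$ each $S_i$ satisfies (2.1) at every $u\in\Pi$.

**(C2)** Each $S_i$ is convexly demiclosed and has linear growth: $\|w\|\le\kappa(1+\|y\|)$ for all $w\in S_iy$ and some constant $\kappa$.

**(C3)** $\nabla\Phi$ is $L$-Lipschitz and $\mu$-strongly monotone on $\mathcal H$, with $L\ge\mu>0$.

**(C4)** $\alpha_k\ge0$, $\sum_k\alpha_k=\infty$, $\beta_k\in(0,1)$, and one of the following holds:

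- **(a)** $\alpha_k,\delta_k>0$, $\ \delta_k\downarrow0$, $\ \beta_k^2/\alpha_k\to0$ and $\alpha_k/(\beta_k\delta_k)\to0$;
- **(b)** $\eta<1$, $\ \delta_k\equiv0$, $\ \beta_k\le(1-\eta)/2$ and $\alpha_k/\beta_k\to0$.

For instance, (a) holds for $\alpha_k=(k+2)^{-1}$, $\beta_k=(k+2)^{-3/5}$ and $\delta_k=(k+2)^{-1/5}$. This choice uses none of the constants $\eta,\kappa,L,\mu$. In both cases $\alpha_k/\beta_k\to0$, so $\alpha_k\to0$ and $\sum_k\beta_k=\infty$.

The first lemma shows that the usual classes of mappings are convexly demiclosed.

**Lemma 2.1.** *Let $S$ be bounded on bounded sets. Then $S$ is convexly demiclosed in each of the following cases.*

1. *$Id-S$ is demiclosed at $0$, and (2.1) holds for some $u$ and some $\eta<1$. Here linear growth, and hence boundedness, is automatic.*
2. *$Id-S$ is demiclosed at $0$, and $S$ has convex values and is Hausdorff uniformly continuous on bounded sets.*
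3. *$\dim\mathcal H<\infty$, and $S$ has convex values and closed graph.*
4. *$D=\mathcal H$ and $Id-S$ is maximal monotone; or $S:D\to D$ is single-valued and continuous and $Id-S$ is monotone.*

*Proof.* Let $x_n\rightharpoonup x$, $\delta_n\to0$ and $\rho_S(x_n,\delta_n)\to0$. Choose convex combinations
$$v_n=\sum_j\lambda_j(y_j-w_j)\to0,\qquad\|y_j-x_n\|\le\delta_n,\quad w_j\in Sy_j,$$
where $\lambda_j,y_j,w_j$ depend on $n$. The residuals are bounded, so for each fixed $q\in\mathcal H$,

$$\sum_j\lambda_j\langle y_j-w_j,\,y_j-q\rangle=\langle v_n,x_n-q\rangle+O(\delta_n)\to0.\tag{2.3}$$

(1) Inequality (2.1) gives $\|y-w\|\le2\|y-u\|/(1-\eta)$, which yields linear growth. Taking $q=u$ in (2.3) gives $\min_j\|y_j-w_j\|\to0$. The points $y_j$ attaining these minima converge weakly to $x$, so $x\in Fix(S)$.

(2) The point $\sum_j\lambda_jw_j$ lies within $o(1)$ of $x_n$ and of the convex set $Sx_n$. Hence $d(x_n,Sx_n)\to0$, and demiclosedness applies.

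(3) Here $x_n\to x$. Boundedness and closedness of the graph give $\max_jd(w_j,Sx)\to0$. Since $\sum_j\lambda_jw_j\to x$ and $Sx$ is closed and convex, $x\in Sx$.

(4) Monotonicity and (2.3) give $\langle a,q-x\rangle\ge0$ for all $q\in D$ and $a\in q-Sq$. In the first case, maximality yields $0\in x-Sx$. In the second, take $q=x+t(Sx-x)$, divide by $t$ and let $t\downarrow0$. This gives $-\|x-Sx\|^2\ge0$. ∎

**Lemma 2.2.** *If the $S_i$ satisfy (C1) and (C2), then so do the mappings $S_iP_D$ on $\mathcal H$, with the same fixed points and the same $\eta$.*

*Proof.* Write $S=S_i$. The fixed points agree because the values of $S$ lie in $D$, and linear growth is clear.

For $y\in\mathcal H$ and $w\in SP_Dy$, put $\nu=\nu(y):=y-P_Dy$ and $g:=P_Dy-w$, so that $y-w=g+\nu$. The projection inequality gives $\langle\nu,g\rangle\ge0$ and $\langle\nu,P_Dy-u\rangle\ge0$. Therefore
$$\langle g+\nu,y-u\rangle\ge\tfrac{1-\eta}2\|g\|^2+\langle g,\nu\rangle+\|\nu\|^2\ge\tfrac{1-\eta}2\|g+\nu\|^2,$$
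which is (2.1) for $SP_D$.

Now take $x_n,\delta_n,v_n$ as in the preceding proof, for the mapping $SP_D$. We have $\langle y-w,\nu(y)\rangle\ge\|\nu(y)\|^2$, and $\nu$ is nonexpansive. Hence
$$\|\nu(x_n)\|^2\le\langle v_n,\nu(x_n)\rangle+O(\delta_n)\to0.$$
It follows that $P_Dx_n\rightharpoonup x$ and $\rho_S(P_Dx_n,\delta_n)\le\|v_n\|+\|\nu(x_n)\|+\delta_n\to0$. Thus $x\in Fix(S)$. ∎

By Lemma 2.2 we may take $D=\mathcal H$ in all proofs below. Condition (C2) makes $\Pi$ weakly sequentially closed. Since $\Phi$ is coercive and weakly lower semicontinuous, (1.1) has a solution. Fix any solution $u$ and set
$$E_k:=\|x_k-u\|^2+\sum_ih_i\|d_k^{(i)}\|^2,\qquad p_k^{(i)}:=\max\big\{0,\ \|d_k^{(i)}+\beta_kr_k^{(i)}\|-\delta_k\big\}.$$

The number $p_k^{(i)}$ is the length removed by clipping, that is, the norm of $d_k^{(i)}+\beta_kr_k^{(i)}-d_{k+1}^{(i)}$. Telescoping gives, for $k<l$,

$$\Big\|\sum_{j=k}^{l-1}\beta_jr_j^{(i)}\Big\|\le\|d_k^{(i)}\|+\|d_l^{(i)}\|+\sum_{j=k}^{l-1}p_j^{(i)}.\tag{2.4}$$

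The next lemma shows that clipping supplies the decrease that is missing at $\eta=1$.

**Lemma 2.3.** *Assume (C1)–(C3), and let $0\le\alpha_k\le1/L$ and $\beta_k,\delta_k\ge0$. Then*

$$\begin{aligned}E_{k+1}\le{}&E_k-\mu\alpha_k\|x_k-u\|^2-2\alpha_k\big(\Phi(z_k)-\Phi^*\big)\\&+\sum_ih_i\Big[\beta_k(2\beta_k-1+\eta)\|r_k^{(i)}\|^2-2\delta_kp_k^{(i)}-(p_k^{(i)})^2\Big].\end{aligned}\tag{2.5}$$

*Proof.* We omit the indices $k$ and $i$. By (C3),
$$\langle\nabla\Phi(x),x-u\rangle\ge\Phi(x)-\Phi^*+\tfrac\mu2\|x-u\|^2,\qquad\Phi(z)\le\Phi(x)-\tfrac\alpha2\|\nabla\Phi(x)\|^2.$$
Expanding $\|x-u-\alpha\nabla\Phi(x)\|^2$, we obtain
$$\|z-u\|^2\le(1-\mu\alpha)\|x-u\|^2-2\alpha(\Phi(z)-\Phi^*).$$

Since $y=z+d$, inequality (2.1) gives
$$\begin{aligned}\|z-u+\beta r\|^2+\|d+\beta r\|^2&=\|z-u\|^2+\|d\|^2+2\beta\langle r,y-u\rangle+2\beta^2\|r\|^2\\&\le\|z-u\|^2+\|d\|^2+\beta(2\beta-1+\eta)\|r\|^2.\end{aligned}$$

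Finally, $\|d_{k+1}\|^2=\|d+\beta r\|^2-2\delta p-p^2$, and by convexity $\|x_{k+1}-u\|^2\le\sum_ih_i\|z-u+\beta r^{(i)}\|^2$. Combining these relations with the weights $h_i$ gives (2.5). ∎

Define
$$Q_k:=2\delta_k\sum_ih_ip_k^{(i)}\ \text{ in case (a)},\qquad Q_k:=\tfrac{1-\eta}{2}\beta_k\sum_ih_i\|r_k^{(i)}\|^2\ \text{ in case (b)}.$$

**Lemma 2.4.** *Assume (C1)–(C4). Then $(x_k)$ is bounded, and there are $C>0$ and $\theta_k\to0$ such that, for all large $k$,*

$$E_{k+1}-E_k+Q_k\le-\alpha_k\Big[\mu\|x_k-u\|^2+2\big(\Phi(z_k)-\Phi^*\big)-\theta_k\Big]\le C\alpha_k.\tag{2.6}$$

*Proof.* In case (b), $p_k^{(i)}=\beta_k\|r_k^{(i)}\|$, so the sum in (2.5) is at most $-Q_k$. In case (a), linear growth and (C3) give $\|r_k^{(i)}\|^2=O(1+E_k)$. Since $\beta_k^2=o(\alpha_k)$, the sum is at most $-Q_k+o(1)\alpha_k(1+E_k)$.

In both cases $\|x_k-u\|^2\ge E_k-\delta_0^2$, and $\Phi$ is bounded below. Hence, for some $C'$ and all large $k$,
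$$E_{k+1}\le(1-\mu\alpha_k/2)E_k+C'\alpha_k.$$
By induction $(E_k)$ is bounded, and (2.6) follows. ∎

## 3. Main results

An individual residual need not be small, so we average over blocks of iterations. Assume (C1)–(C4). Starting at an index $k_0\ge1$ from which (2.6) holds, divide the indices into consecutive blocks $I_n=\{k_n,\dots,k_{n+1}-1\}$ with
$$1\le\sum_{k\in I_n}\beta_k\le2.$$
Put $A_n:=\sum_{k\in I_n}\alpha_k$. Then $A_n\to0$ and $\sum_nA_n=\infty$.

Call $n$ *exceptional* if $\delta_{k_{n+1}}<\delta_{k_n}/2$, and *regular* otherwise. In case (b) every $n$ is regular. In case (a) we have $A_n=o(\delta_{k_n})$, and $\delta_{k_n}$ decreases geometrically along the exceptional indices. Thus in both cases

$$\sum_{n\text{ exceptional}}A_n<\infty,\qquad\sum_{n\text{ regular}}A_n=\infty.\tag{3.1}$$

**Lemma 3.1.** *Assume (C1)–(C4). Let $n\to\infty$ through regular indices along which $\sum_{k\in I_n}Q_k=O(A_n)$. Then, along these indices,*
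$$\max_{k\in I_n}\big|\,\|x_k-u\|^2-E_{k_n}\big|\to0\qquad\text{and}\qquad\liminf_n\,\min_{k\in I_n}\Phi(z_k)\ge\Phi^*.$$

*Proof.* We first show that $\sum_{k\in I_n}p_k^{(i)}\to0$ for each $i$. In case (a), regularity gives
$$h_i\delta_{k_n}\sum_{k\in I_n}p_k^{(i)}\le\sum_{k\in I_n}Q_k=O(A_n)=o(\delta_{k_n}).$$
In case (b), the Cauchy–Schwarz inequality gives
$$\Big(\sum_{k\in I_n}p_k^{(i)}\Big)^2\le2\sum_{k\in I_n}\beta_k\|r_k^{(i)}\|^2=O(A_n).$$

The offsets tend to zero. By (2.4), the sums of $\beta_kr_k^{(i)}$ over subintervals of $I_n$ therefore tend to zero uniformly. The gradient steps in $I_n$ have total length $O(A_n)$. Consequently there are $\tau_n\to0$ such that all the points $x_k,z_k,y_k^{(i)}$ with $k\in I_n$ lie within $\tau_n$ of $x_{k_n}$. This proves the first assertion. It also gives
$$\rho_{S_i}(x_{k_n},\tau_n)\le\frac{\big\|\sum_{k\in I_n}\beta_kr_k^{(i)}\big\|}{\sum_{k\in I_n}\beta_k}\to0.$$

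By (C2), every weak cluster point of the bounded sequence $(x_{k_n})$ along these indices belongs to $\Pi$. Hence $\liminf_n\Phi(x_{k_n})\ge\Phi^*$. Since $\Phi$ is Lipschitz on bounded sets, the second assertion follows. ∎

**Theorem 3.1.** *Assume (C1)–(C4). Then (1.1) has a unique solution $u$. For every $x_0\in\mathcal H$ and every choice of selections, the sequence $(x_k)$ generated by (2.2) converges strongly to $u$.*

*Proof.* Let $u$ be any solution, and fix $\varepsilon>0$.

**Step 1.** We claim that for all large regular $n$,

$$E_{k_n}\ge\varepsilon\quad\Longrightarrow\quad E_{k_{n+1}}\le E_{k_n}-\tfrac12\mu\varepsilon A_n.\tag{3.2}$$

Suppose this fails for infinitely many regular $n$. Summing (2.6) over these blocks gives $\sum_{k\in I_n}Q_k\le(C+\mu\varepsilon/2)A_n$. By Lemma 3.1, the bracket in (2.6) is then at least $\mu\varepsilon-o(1)$, uniformly on these blocks. Summing (2.6) again yields
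$$E_{k_{n+1}}\le E_{k_n}-(\mu\varepsilon-o(1))A_n.$$
This contradicts the failure of (3.2).

**Step 2.** Put
$$V_n:=E_{k_n}+C\sum_{m\ge n,\ m\text{ exceptional}}A_m.$$
By (3.1), $V_n-E_{k_n}\to0$. For all large $n$, (2.6) and (3.2) give three facts:

- $V_{n+1}\le V_n+CA_n$;
- $V_{n+1}\le V_n$ if $n$ is exceptional;
- $V_{n+1}\le V_n-\mu\varepsilon A_n/2$ if $n$ is regular and $V_n\ge2\varepsilon$.

Since $V_n\ge0$, the last two facts and (3.1) force $V_n<2\varepsilon$ infinitely often. Once $CA_n\le\varepsilon$, the bound $V_n\le3\varepsilon$ passes from $n$ to $n+1$. Hence $\limsup_nV_n\le3\varepsilon$.

As $\varepsilon$ is arbitrary, $E_{k_n}\to0$. For $k\in I_n$ we have $E_k\le E_{k_n}+CA_n$, so $x_k\to u$. The sequence does not depend on which solution $u$ was fixed, so the solution is unique. ∎

**Remark 3.1.** The mappings of [S, Theorem 3.1] satisfy (C1) with $\eta=\max_i\eta_i<1$, and they satisfy (C2) by Lemma 2.1(1). We read the condition on $\beta_k$ in [S] as including $\inf_k\beta_k>0$, since the proof there divides by $\beta_k$ before passing to the limit. Then (C4)(b) holds, so that theorem is a special case of Theorem 3.1.

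**Remark 3.2.** Suppose that each residual $w-y$ is multiplied by a positive factor, and that the factors are bounded above and away from zero on bounded sets. Renormalizing convex combinations shows that convex demiclosedness is preserved.

In particular, linear growth in (C2) can be relaxed to boundedness on bounded sets. One then runs (2.2) with
$$\widetilde S_iy:=\Big\{y+\frac{w-y}{\max\{1,\|w-y\|\}}:\ w\in S_iy\Big\}.$$
These mappings have the same fixed points and satisfy (C1) and (C2). Thus every family satisfying (C1) whose members belong to any of the classes in Lemma 2.1 is covered.

We next count evaluations.

**Theorem 3.2.** *Assume (C1)–(C3) and $D=\mathcal H$. Suppose that $\|w-y\|\le G$ whenever $w\in S_iy$, and fix $\sigma>0$. For all $\delta\in(0,1]$ and $\varepsilon\in(0,G]$, algorithm (2.2) with suitable constant parameters produces, within*
$$C_1\,\frac{G^2}{\delta^2\varepsilon^2}$$
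*iterations, a point $z$ that is a $(\delta,\varepsilon)$-fixed point of every $S_i$ and satisfies $\Phi(z)\le\Phi^*+\sigma$. The constant $C_1$ depends only on $\sigma,L,\mu$, on $h:=\min_ih_i$, and on upper bounds $R\ge\|x_0-u\|$ and $\Delta\ge\Phi^*-\inf\Phi(\mathcal H)$.*

*Proof.* For a constant $c\in(0,1]$ to be chosen, take
$$\delta_k\equiv\tau:=\frac\delta5,\qquad\beta_k\equiv\beta:=\frac{c\tau\varepsilon}{G^2},\qquad\alpha_k\equiv\alpha:=\frac{2\beta^2G^2}{\sigma},\qquad M:=\Big\lceil\frac{3\tau}{\beta\varepsilon}\Big\rceil.$$
Then $M\le4G^2/(c\varepsilon^2)$ and $M\alpha\le8c\tau^2/\sigma$. For small $c$ we have $\alpha L\le1$, and (2.5) gives

$$E_{k+1}\le E_k-\mu\alpha\|x_k-u\|^2-2\alpha\big(\Phi(z_k)-\Phi^*\big)+\alpha\sigma-2\tau\sum_ih_ip_k^{(i)}.\tag{3.3}$$

Since $\|x_k-u\|^2\ge E_k-1$, induction yields $E_k\le\bar E:=\max\{R^2,\,1+(2\Delta+\sigma)/\mu\}$. Hence
$$\|\nabla\Phi(x_k)\|\le\Gamma:=\sqrt{2L\Delta}+L\sqrt{\bar E}.$$
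Decrease $c$ so that $8c\Gamma\le\sigma$ and $8c(\Delta+\sigma)\le h\sigma$. Then
$$M\alpha\Gamma\le\tau,\qquad M\alpha(\Delta+\sigma)\le h\tau^2.$$

Divide the run into blocks of $M$ steps. Call a block *quiet* if $\sum_k\sum_ih_ip_k^{(i)}\le h\tau$ on it.

On a quiet block, (2.4) bounds every sum of $\beta r_k^{(i)}$ over a subinterval by $3\tau$. Any two points $z_k$ of the block are therefore within $4\tau$ of each other, and every evaluation point of the block is within $5\tau=\delta$ of each of them. For each $i$, the mean of the $r_k^{(i)}$ over the block has norm at most $3\tau/(M\beta)\le\varepsilon$. So every $z_k$ in a quiet block is a $(\delta,\varepsilon)$-fixed point of every $S_i$.

By (3.3), a block that is not quiet decreases $E$ by at least
$$2h\tau^2-M\alpha(2\Delta+\sigma)\ge M\alpha\sigma.$$
A block on which $\Phi(z_k)>\Phi^*+\sigma$ throughout also decreases $E$ by at least $M\alpha\sigma$. Since $E_0\le R^2$, one of the first $\lfloor R^2/(M\alpha\sigma)\rfloor+1$ blocks is quiet and contains a point with $\Phi(z_k)\le\Phi^*+\sigma$.

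Return the $z_k$ of least objective value in the quiet blocks among these. The number of iterations is at most $R^2/(\alpha\sigma)+M\le C_1G^2/(\delta\varepsilon)^2$. ∎

The dependence on $\delta$ and $\varepsilon$ cannot be improved, even if the objective is ignored.

**Theorem 3.3.** *Let $\mathcal H$ be infinite-dimensional, $0<\delta\le1/12$ and $0<\varepsilon\le1/2$. Consider a deterministic method that accesses a mapping only through evaluations and makes at most $10^{-4}(\delta\varepsilon)^{-2}-1$ of them. Then there is a single-valued $S:\mathcal H\to\mathcal H$ satisfying (C1) and (C2), with $\|Sy-y\|\le1$ for all $y$ and $Fix(S)=\{u\}$, $\|u\|=1$, for which the output is not a $(\delta,\varepsilon)$-fixed point.*

*Proof.* **Step 1: the mapping.** Put
$$K=\lfloor1/(144\delta^2)\rfloor,\qquad M=\lfloor1/(4\varepsilon^2)\rfloor,\qquad T=KM.$$
Let $e_{j,t}$, for $1\le j\le K$ and $1\le t\le M$, be orthonormal vectors to be chosen in Step 3. Set $u=T^{-1/2}\sum_{j,t}e_{j,t}$. With $\chi(s)=\min\{1,\max\{0,s\}\}$ and $s_0\equiv1$, define
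$$s_j(y)=\frac1M\sum_{t=1}^M\chi\big(\sqrt T\langle y,e_{j,t}\rangle\big),\qquad a_j(y)=\min\big\{\chi(4s_{j-1}(y)-1),\ \chi(2-2s_j(y))\big\}.$$
Write $a=(a_1,\dots,a_K)$, and let $|\cdot|$ be the Euclidean norm.

If $s_K(y)\le1/2$, then the first $j$ with $s_j(y)\le1/2$ has $a_j(y)=1$, so $|a(y)|\ge1$. If $a_j(y)>0$, then $s_j(y)<1$, so there is a first index $t=t_j(y)$ with $\langle y,e_{j,t}\rangle<T^{-1/2}$. Define $Sy=y+r(y)$, where
$$r(y)=\begin{cases}|a(y)|^{-1}\displaystyle\sum_{j:\,a_j(y)>0}a_j(y)\,e_{j,t_j(y)},&s_K(y)\le1/2,\\[3mm](u-y)/\max\{1,\|u-y\|\},&s_K(y)>1/2.\end{cases}$$
Then $\|r(y)\|\le1$, $Fix(S)=\{u\}$ and $\langle r(y),u-y\rangle\ge0$. Thus (C1) holds with $\eta=1$, and $S$ has linear growth.

To check convex demiclosedness, take $x_n\rightharpoonup x$ and $v_n\to0$ as in Lemma 2.1, and suppose $x\ne u$. Then $\liminf_n\|x_n-u\|>0$. In (2.3) with $q=u$ all the inner products are nonnegative, and those from the second branch of $r$ are eventually bounded away from zero. The total weight of the second branch therefore tends to zero. On the first branch, $\langle r(y),u\rangle\ge T^{-1/2}$. This contradicts $v_n\to0$, so (C2) holds.

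**Step 2: no point $x$ with $s_K(x)\le1/4$ is a $(\delta,\varepsilon)$-fixed point.** Let $\|y-x\|\le\delta$. The Cauchy–Schwarz inequality gives
$$\Big(\sum_{j=1}^K|s_j(y)-s_j(x)|^2\Big)^{1/2}\le\sqrt K\,\|y-x\|\le\frac1{12}.$$
Hence $s_K(y)\le1/2$ and $|a(y)-a(x)|\le(4+2)/12=1/2$. Since $|a(x)|\ge1$, the angle between $a(x)$ and $a(y)$ is at most $\pi/6$.

Consider the unit vector $v=M^{-1/2}|a(x)|^{-1}\sum_{j,t}a_j(x)e_{j,t}$, which does not depend on $y$. Then
$$\langle r(y),v\rangle=\frac{a(x)\cdot a(y)}{\sqrt M\,|a(x)|\,|a(y)|}\ge\frac{\sqrt3}{2\sqrt M}\ge\sqrt3\,\varepsilon.$$
The same bound holds for convex combinations, so $\rho_S(x,\delta)>\varepsilon$.

**Step 3: choice of the vectors.** Let $m=\lfloor M/4\rfloor+1\le M$. Then
$$Km\ge\frac{KM}4\ge\frac1{9216\,\delta^2\varepsilon^2}.$$
Regard the output as a final query, and add dummy queries to reach exactly $Km$. Divide the queries into $K$ phases of length $m$.

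On receiving the $t$-th query of phase $j$, choose $e_{j,t}$ to be a unit vector orthogonal to all queries so far, including the present one, and to all vectors already chosen. At the end of phase $j$, choose the remaining vectors $e_{j,m+1},\dots,e_{j,M}$ in the same way.

The $t$-th query $y$ of phase $j$ is then orthogonal to $e_{j,t}$ and to every vector chosen later. Consequently
$$s_j(y)\le\frac{t-1}M\le\frac14,\qquad t_j(y)\le t\ \text{ if }a_j(y)>0,\qquad s_l(y)=a_l(y)=0\ \text{ for }l>j.$$
So $r(y)$ is determined by the vectors already chosen, and all answers agree with the final mapping $S$. Every query, including the output, satisfies $s_K\le1/4$. Step 2 completes the proof. ∎

For these mappings, take $\Phi=\frac12\|\cdot\|^2$ and $x_0=0$. Theorem 3.2 applies with $G=R=h=1$ and $\Delta=1/2$. Hence, for fixed $\sigma$, the two bounds agree up to a constant factor.

## 4. Examples and limitations

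**Example 4.1 (mappings covered at $\eta=1$).** Let $A$ be a maximal monotone operator with domain $\mathcal H$, linear growth and a zero. Let $c:\mathcal H\to[1,2]$ be any function, and put $Sy=y-c(y)Ay$. Then (C1) holds with $\eta=1$, and (C2) follows from Lemma 2.1(4) and Remark 3.2.

If $A=\partial\|\cdot\|$, the endpoint condition fails at $0$. If $A$ is a skew-adjoint linear isometry, then (2.1) fails for every $\eta<1$. In that case $S$ is discontinuous at every $y\neq0$ where $c$ is, and
$$\langle c(x)Ax-c(y)Ay,\,x-y\rangle=(c(y)-c(x))\langle Ax,y\rangle$$
is negative for suitable $c,x,y$. So $Id-S$ need not be monotone either.

**Example 4.2 (the offset is needed).** In $\mathbb R^3$, let $\varphi\in[0,\pi]$ be the angle from a unit vector $e$. Let $e_\varphi,e_\psi$ be the polar and azimuthal unit vectors. Choose a smooth $\omega:[0,\pi]\to[0,1]$ that vanishes near $0$ and $\pi$ and equals $1$ on $[\pi/8,3\pi/8]$. Put $Sx=x+r(x)$, where $r(0)=0$ and
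$$r(x)=\omega(\varphi)\|x\|\big((\tfrac\pi4-\varphi)e_\varphi+e_\psi\big)-(1-\omega(\varphi))x.$$
This mapping is Lipschitz, $\langle r(x),x\rangle\le0$ and $Fix(S)=\{0\}$. Take $\Phi(x)=\frac12\|x-e\|^2$. By Lemma 2.1(3) and Theorem 3.1, algorithm (2.2) converges to $0$ under (C4)(a).

Now apply one step of (1.2) to a point $x_k$ of
$$U=\{x:\ \|x\|\ge1/2,\ |\varphi(x)-\pi/4|\le\pi/12\}.$$
Since $\cos\varphi\ge1/2$ on $U$, the point $z_k=(1-\alpha_k)x_k+\alpha_ke$ has norm at least $1/2$. For small $\alpha_k$ we have $r(z_k)\perp z_k$, so $\|x_{k+1}\|\ge1/2$. By homogeneity and Taylor's formula, uniformly on $U$,
$$\varphi(x_{k+1})-\tfrac\pi4=(1-\beta_k)\big(\varphi(x_k)-\tfrac\pi4\big)+O(\alpha_k+\beta_k^2).$$
Thus there is $c_0>0$ such that $U$ is invariant whenever $\beta_k\le c_0$ and $\alpha_k\le c_0\beta_k$. Every choice satisfying (C4)(a) meets these bounds after a shift of the index. With those parameters, (1.2) started in $U$ stays away from the solution.

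**Example 4.3 (two hypotheses that cannot be weakened).** Each mapping $S$ below has no fixed point. Let $S_u$ agree with $S$, except that $S_uu=u$.

(i) *Ordinary demiclosedness does not suffice at $\eta=1$.* On $\mathbb R^2$, let $Sy=(y_1,y_2-1)$ if $y_2\ge0$ and $Sy=(y_1,y_2+1)$ otherwise. For $u\in[-1,1]\times\{0\}$ we have $\langle y-S_uy,y-u\rangle=|y_2|\ge0$. The residual has norm $1$ away from $u$, so $Id-S_u$ is demiclosed at $0$.

(ii) *No $\eta>1$ is admissible.* On $\mathbb R$, let $Sy=y-g(y)$ with $g(y)=2(1+|y|)/(\eta-1)$. For $u\in[-1,1]$,
$$g(y)(y-u)\ge-g(y)(1+|y|)=\tfrac{1-\eta}2\,g(y)^2,$$
so $S_u$ satisfies (2.1). It satisfies (C2) because $g$ grows linearly and is bounded below by a positive constant.

In either case, take any deterministic method that accesses the mapping only through evaluations, and run it on $S$. It queries at most countably many points, so it misses two distinct admissible points $u$ and $u'$. It then produces the same sequence for $S_u$ and $S_{u'}$, whose only fixed points differ. Hence no such method converges to the solution on either enlarged class.

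**Conclusion.** With one clipped vector stored per mapping, the HSDA converges strongly throughout the range $\eta\le1$ for convexly demiclosed mappings of linear growth. Within this class, no deterministic method based on evaluations covers any larger $\eta$. For bounded residuals and fixed objective accuracy, the algorithm also attains the optimal dimension-free deterministic order $\delta^{-2}\varepsilon^{-2}$. We have not determined the optimal dependence on the objective accuracy, or whether randomization can lower the evaluation count.
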